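\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\qn}{\mathsf{n}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}

\title{The Degree Threshold for Hiding an Informed Botnet in a Random Geometric Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a botnet that knows the geometry can hide in a planar random geometric network of mean degree $\mu_n$. An adversary inspects the positions of $n-k_n$ genuine vertices and then places $k_n$ bots, which obey the same distance rule. A fixed fraction of the bots must form a connected subgraph. For small fractions and $(\log n)^2\leq k_n=o(n)$, the critical mean degree has order $\sqrt{\log\min\{k_n,n/k_n\}}$. Above it, no test is asymptotically powerful, even if it is shown every position. Below it, a scan of the positions detects every such botnet. For $n^{1/2+\delta}\leq k_n\leq n^{1-\delta}$ and $\mu_n\gg\log\log n$, we prove the same threshold for tests that see only the graph. In that range, a botnet placed without inspecting the network is exposed by the edge count up to polynomially large degrees. The hiding strategy is an exact coupling. It shows that a planar Poisson process of intensity $\lambda$ can be enlarged to one of intensity $\lambda+\varepsilon$ so that the added points percolate, and that the infimum of such $\varepsilon$ is $\exp(-\Theta(\lambda^2))$. The proof writes a multiscale random curve as the difference of two white noises.
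\end{abstract}

\maketitle

\section{Introduction}
A random geometric graph joins two random points when they are close \cite{gilbert,penrose}. Bet, Bogerd, Castro, and van der Hofstad took it as the null model for a network that may contain a botnet \cite{bet}. Their bots ignore the geometry and attach at random, and they are detectable exactly when the expected number of bot edges diverges. Di Persio, Bet, and Outaleb showed that local clustering identifies all such bots when the mean degree $\mu_n$ is much larger than $\log n$ \cite{source}. They named adversarial attachments as an open direction and observed that one must specify what the adversary knows.

We consider an adversary who knows every position and whose bots obey the distance rule. Some further requirement is needed, because uniformly placed bots have the same law as genuine vertices. When $k_n\ll n/\mu_n$, however, almost none of these bots is adjacent to another bot. We require the botnet to be a network: a fraction $\beta$ of its $k_n$ members must be connected without using genuine vertices. The question is whether such a private network can be hidden inside the public one.

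In the plane and for small $\beta$, the answer changes at
$$
\mu_n\asymp\sqrt{\log\min\{k_n,n/k_n\}}.
$$
Theorem \ref{thm:hide} hides the botnet above this order, even from a defender who sees the positions. It covers every diverging size $k_n=o(n)$ throughout the degree regime of \cite{source}. Theorem \ref{thm:position} gives the matching converse for $k_n\geq(\log n)^2$. Theorem \ref{thm:graph} proves the converse from the graph alone when $n^{1/2+\delta}\leq k_n\leq n^{1-\delta}$ and $\mu_n\gg\log\log n$. Proposition \ref{prop:blind} shows that the adversary's knowledge is essential. Corollary \ref{cor:poisson} restates the threshold for Poisson processes in the plane.

The closest earlier work concerns a path of height $\theta$ in a box of side $L$ filled with Gaussian noise. Arias-Castro, Cand\`es, Helgason, and Zeitouni detect a path with known origin when $\theta\gg(\log L)^{-1/2}$ \cite{maze}. They obtain lower bounds from the unpredictable paths introduced in \cite{bpp}. Chatterjee and Zeitouni reach the same detection rate when the origin is unknown \cite{cz}. A chain of bots corresponds to $\theta\asymp\mu_n^{-1/2}$, so these results suggest that hiding requires a logarithmic degree. In those papers, the path is independent of the noise. We show that a signal chosen after seeing the noise can be hidden at height $(\log L)^{-1/4}$. Dependent monotone couplings of Poisson processes have been constructed for other purposes \cite{hls}. We know of no earlier result on when their difference can percolate.

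Both sides of the threshold come from one geometric fact. A curve that keeps its length over $J$ scales can turn by about $J^{-1/2}$ at each scale. At some scale it therefore lies in a tube of that aspect ratio, and the tube is visibly overpopulated if $\mu_n\ll\sqrt J$. This argument is related to Jones's square sums \cite{jones} and to scans over chains of strips \cite{adh}. In the other direction, we build a curve that turns by this amount at every scale, and we cancel its fluctuations one frequency band at a time. The cancellation uses a martingale device of Maurey; see \cite{el}, and \cite{song} for recent work on sums of Gaussian vectors.

\section{Main results}
The vertices $1,\ldots,n$ have positions $X_1,\ldots,X_n$ on the two-dimensional unit torus. The graph $G_n$ joins pairs at distance at most $r_n$. We put $p_n=\pi r_n^2$ and $\mu_n=(n-1)p_n$, and assume
$$
p_n\to0,\qquad \mu_n\geq1,\qquad \kappa_n:=\min\{k_n,n/k_n\}\to\infty.
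$$
Under the null law $P_0$, the positions are independent and uniform.

Under the alternative, there is a set $B$ of $k_n$ bots. The other positions are independent and uniform. A \emph{strategy} $\sigma$ is a possibly randomized rule that reads these positions and places the bots. All edges follow the distance rule. The strategy is \emph{$\beta$-cohesive} if the subgraph induced by $B$ always has a component with at least $N=\lceil\beta k_n\rceil$ vertices. For fixed $\beta\in(0,1]$, the risk of a test is
$$
\Risk_n(\psi_n)=P_0(\psi_n=1)+\sup_{B,\sigma}P_{B,\sigma}(\psi_n=0),
$$
where $\sigma$ ranges over the $\beta$-cohesive strategies. A \emph{graph test} sees $G_n$, and a \emph{position test} sees $X_1,\ldots,X_n$. Both may be randomized. Tests are \emph{asymptotically powerful} if their risk tends to zero.

From now on, lengths are measured in units of $r_n$. The torus has side $S=1/r_n$, and the intensity is $\lambda_n=n/S^2\sim\mu_n/\pi$. We write $k=k_n$. The letters $c,C$ denote positive absolute constants that may change from line to line. The standard Gaussian distribution function is $\Phi$, and $\phi$ is the standard Gaussian density in any dimension. Inequalities between vectors are coordinatewise. A crossing of a lattice rectangle is a nearest-neighbor path inside it that joins two opposite sides.

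\paragraph{Hiding a curve in Gaussian noise.}
Call a random vector \emph{$\Sigma$-balanced} if it can be written as $Z'-Z$, where $Z$ and $Z'$ both have law $N(0,\Sigma)$ and may be dependent. Such a vector can be added to Gaussian noise without changing the law of the noise.

\begin{lemma}\label{lem:balance}
\emph{(i)} Let $F$ be a Lipschitz map with $|\nabla\langle F,u\rangle|^2\leq\langle u,\Sigma u\rangle$ for all $u$, and let $\zeta$ be a standard Gaussian vector. Then $F(\zeta)-\Exp F(\zeta)$ is $\Sigma$-balanced.

\emph{(ii)} If $\Delta$ is $\Sigma$-balanced and $A\Sigma A^T\preceq\Sigma'$, then $A\Delta$ is $\Sigma'$-balanced.

\emph{(iii)} Let $\Delta_1$ be $\Sigma_1$-balanced and $\mathcal F$-measurable. Let $\Delta_2$ be $\Sigma_2$-balanced conditionally on $\mathcal F$, with $\Sigma_2$ deterministic. Then $\Delta_1+\Delta_2$ is $(\Sigma_1+\Sigma_2)$-balanced.
\end{lemma}

\begin{proof}
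Let $(\zeta_t)$ and $(\zeta_t')$ be independent Brownian motions. It\^o's formula gives $F(\zeta_1)-\Exp F(\zeta_1)=\int_0^1K_t\,d\zeta_t$, where $K_t=\Exp[DF(\zeta_1)\mid\zeta_t]$. By Jensen's inequality, $K_tK_t^T\preceq\Sigma$. The two martingales
$$
\pm\frac12\int_0^tK_s\,d\zeta_s+\int_0^t\Bigl(\Sigma-\frac14K_sK_s^T\Bigr)^{1/2}d\zeta_s'
$$
have bracket $t\Sigma$, so they are Gaussian. Their difference at time one proves (i). For (ii), apply $A$ to both Gaussian vectors and add the same independent $N(0,\Sigma'-A\Sigma A^T)$ vector to each. For (iii), realize the two pairs independently given $\mathcal F$. Each member of the second pair is then independent of the first pair.
\end{proof}

The next lemma is the main construction.

\begin{lemma}[Hidden curve]\label{lem:curve}
Let $J,m\geq1$ be integers and $\cS=([-m,m]\times[-2^{J+2},2^{J+2}])\cap\ZZ^2$. There is a random vector $\xi\in[0,\infty)^{\cS}$ such that $\Exp\xi\leq C2^{-J}$, the vector $\xi-\Exp\xi$ is $C\sqrt J\,I$-balanced, and the sites with $\xi\geq1$ always contain a left-right crossing of $\cS$.
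\end{lemma}

\begin{proof}
Put $\alpha=c_1J^{-1/2}$ with $c_1$ small, $w_j=2^{J-j}$, and $R_j=w_j/\alpha$. All variables called $\Theta$ are independent and uniform on $[0,2\pi]$. Let $\varrho$ be the density of $\sum_{i\geq0}2^{-i}\sin\Theta_i$. It is supported on $[-2,2]$. It is smooth, since its Fourier transform is an infinite product of factors that are bounded by one and are each $O(|t|^{-1/2})$. With $\varrho_w(t)=\varrho(t/w)/w$, we have
\begin{equation}\label{eq:refine}
\Exp\,\varrho_{w/2}(t-w\sin\Theta)=\varrho_w(t).
\end{equation}
Fix a smooth radial function $\chi:\RR^2\to[0,1]$ that equals one on the unit disc and is supported in the open disc of radius two.

We define random functions $f_0,\ldots,f_J$ on $\RR^2$, and put
$$
T_j=\{|f_j|\leq2w_j\},\qquad \Xi_j=\varrho_{w_j}(f_j).
$$
Let $f_0$ be the vertical coordinate. Given $f_j$, choose a point $x_i\in T_j$ in each square of the grid $(R_j/2)\ZZ^2$ that meets $T_j$. With fresh variables $\Theta_i$, set
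$$
\chi_i(x)=\chi\Bigl(\frac{x-x_i}{R_j}\Bigr),\qquad \vartheta=\sum_i\Theta_i\chi_i,\qquad f_{j+1}=f_j-w_j\sin\vartheta.
$$
The discs $O_i$ with center $x_i$ and radius $2R_j$ have bounded overlap. Clearly $T_{j+1}\subset T_j$, so $\Xi_j$ and $\Xi_{j+1}$ vanish outside $T_j$. At a point of $T_j$, some $\chi_i$ equals one, so $\vartheta$ is uniform modulo $2\pi$. By \eqref{eq:refine}, $(\Xi_j(x))_j$ is a martingale for every $x$.

\emph{The gradient stays near one.} Summing the earlier perturbations gives
\begin{equation}\label{eq:hess}
\|\nabla^2f_j\|_\infty\leq C\sum_{l<j}w_l/R_l^2\leq C\alpha/R_j.
\end{equation}
Write $w=w_j$ and $R=R_j$. For $x\in T_j\cap O_i$, Taylor's formula yields $|\nabla f_j(x)\cdot(x-x_i)|\leq4w+C\alpha R\leq Cw$. Since $\chi$ is radial, $\nabla\chi_i(x)$ is $x-x_i$ times a scalar of size $O(R^{-2})$. Hence, on $T_j$,
$$
|\nabla f_{j+1}|^2-|\nabla f_j|^2=-2w\cos\vartheta\,\nabla f_j\cdot\nabla\vartheta+w^2\cos^2\vartheta\,|\nabla\vartheta|^2=O(\alpha^2).
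$$
As $J\alpha^2=c_1^2$, it follows that $1/2\leq|\nabla f_j|\leq2$ on $T_j$ for all $j\leq J$. Let $e$ be the unit vector along $\nabla f_j(x_i)$. By \eqref{eq:hess}, both $\partial_ef_j$ and $\partial_ef_{j+1}$ are at least $1/4$ throughout $O_i$. In particular, $T_j\cap O_i$ has area at most $CwR$.

\emph{Each increment uses one frequency band.} Let
$$
g_i=\frac{\partial\Xi_{j+1}}{\partial\Theta_i}=-w\chi_i\cos\vartheta\,\varrho_{w/2}'(f_{j+1}).
$$
This function is supported in $T_j\cap O_i$, and $|\nabla g_i|\leq Cw^{-2}$. Thus $\|\nabla g_i\|_2^2\leq C/(\alpha w^2)$. For every vector field $v$, bounded overlap gives
\begin{equation}\label{eq:high}
\sum_i\langle g_i,\operatorname{div}v\rangle^2\leq\frac{C}{\alpha w^2}\|v\|_2^2.
\end{equation}
We also have $g_i=a_i\,\partial_e\Xi_{j+1}$, where $a_i=-w\chi_i\cos\vartheta/\partial_ef_{j+1}$. Here $|a_i|\leq Cw$, $|\nabla a_i|\leq C\alpha$, and $\int_{O_i}\Xi_{j+1}^2\leq C/\alpha$. Integration by parts gives
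\begin{equation}\label{eq:low}
\sum_i\langle g_i,u\rangle^2\leq\frac C\alpha\bigl(w^2\|\nabla u\|_2^2+\alpha^2\|u\|_2^2\bigr).
\end{equation}
For $u\in L^2(\RR^2)$, apply \eqref{eq:low} to its frequencies $|\omega|\leq1/w$, and \eqref{eq:high} to the others. We obtain
\begin{equation}\label{eq:band}
\sum_i\langle g_i,u\rangle^2\leq\frac C\alpha\int\Bigl(\min\bigl\{w_j|\omega|,(w_j|\omega|)^{-1}\bigr\}^2+\alpha^2\Bigr)|\widehat u(\omega)|^2\,d\omega.
\end{equation}

Identify sites with closed unit squares, and vectors in $\RR^{\cS}$ with step functions. Let $\xi_j(z)$ be the integral of $\Xi_j$ over the square $z$. The right side of \eqref{eq:band} is a deterministic quadratic form $\Sigma_j$ on $\RR^{\cS}$. Write $\Theta_i=2\pi\Phi(\zeta_i)$; only finitely many of these variables affect $\xi_{j+1}$. Lemma \ref{lem:balance}(i) shows that $\xi_{j+1}-\xi_j$ is $C\Sigma_j$-balanced given the past. The widths $w_j$ are geometric, so
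$$
\sum_{j<J}\Sigma_j\preceq\frac C\alpha(1+J\alpha^2)I\preceq C\sqrt J\,I.
$$
Therefore $\xi_J-\xi_0$ is $C\sqrt J\,I$-balanced, and $\Exp\xi_J=\xi_0\leq C2^{-J}$.

\emph{The crossing.} Choose $t_0\in[-2,2]$ with $\varrho(t_0)\geq1/4$. The function $\Xi_J=\varrho(f_J)$ is $C$-Lipschitz, so $\xi_J\geq c$ on every square that meets $\{f_J=t_0\}$. We have $f_J>2$ above $T_0$ and $f_J<-2$ below it. These squares therefore block every path from the top of $\cS$ to the bottom, even if diagonal steps are allowed. By planar duality, they contain a left-right crossing. Take $\xi=\xi_J/c$.
\end{proof}

\paragraph{From Gaussian noise to Poisson points.}
A small Gaussian shift does not add a point to a nearly empty Poisson cell, so the curve must avoid obstacles. We use the following block notation. Group the sites of a lattice into $b\times b$ squares $z$, which are the sites of a coarser lattice. Let $Q_z$ be the concentric $3b\times3b$ square. The \emph{arms} of $z$ are the concentric $3b\times b$ and $b\times3b$ rectangles. A \emph{cross} is the union of one lengthwise crossing of each arm. A cross is connected, and crosses of adjacent squares intersect. Define
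$$
\Up\xi=\frac8b\sum_z\xi(z)\one_{Q_z}.
$$
Each site lies in nine of the sets $Q_z$, so $\|\Up\xi\|_2\leq72\|\xi\|_2$ and $\|\Up\xi\|_\infty\leq72\|\xi\|_\infty/b$.

\begin{lemma}[Avoiding obstacles]\label{lem:obstacle}
Let $L$ be large. Suppose the sites of $\cS=[-5L,5L]^2\cap\ZZ^2$ are good or bad as in Lemma \ref{app:peierls}. There is a random $\xi\in[0,\infty)^{\cS}$ with the following properties. Conditionally on the bad sites, its mean is a deterministic vector bounded by $C/L$, and $\xi-\Exp\xi$ is $C\sqrt{\log L}\,I$-balanced. With probability at least $1-1/L$, the good sites with $\xi\geq1$ cross $[-3L,3L]\times[-L/4,L/4]$ lengthwise.
\end{lemma}

\begin{proof}
Take $b=\lceil(\log L)^{1/8}\rceil$ and $q=\lceil b/2\rceil$, and coarsen the lattice nine times. A site of level $i\geq1$ is good if each of its arms has $q$ disjoint lengthwise crossings by good sites of level $i-1$. The dependence range stays at most ten. By Lemma \ref{app:peierls}, a site of level nine is bad with probability at most $\exp(-cb^9)\leq L^{-4}$.

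For a good site $z$, pair its crossings into crosses $\Gamma_1,\ldots,\Gamma_q$. Each site belongs to at most two of them. Let $\tau(t)=2(1-|t|)_+$ on $\RR/q\ZZ$, take a fresh Gaussian variable $\zeta$, and put
$$
\Delta_z=\sum_{l=1}^q\Bigl(\tau\bigl(q\Phi(\zeta)-l\bigr)-\frac2q\Bigr)\one_{\Gamma_l}.
$$
This vector is centered, and $\Delta_z\geq\one_{\Gamma_l}-(8/b)\one_{Q_z}$ for some $l$. It is $Cb^2$-Lipschitz in $\zeta$, so it is $Cb^4\operatorname{diag}(\one_{Q_z})$-balanced.

At level nine, take $\xi^{(9)}$ from Lemma \ref{lem:curve}, with $m=\lceil4L/b^9\rceil$ and $L/100<2^Jb^9\leq L/50$. Call a site of level $i$ \emph{active} if it is good and $\xi^{(i)}\geq1$ there. Define
$$
\xi^{(i-1)}=\Up\xi^{(i)}+\sum_{z\text{ active}}\Delta_z.
$$
This vector is nonnegative, and each active site produces a cross of active sites at the next level. If all sites of level nine are good, $\xi=\xi^{(0)}$ therefore has the required crossing. Its conditional mean is $\Up^9\Exp\xi^{(9)}\leq C/L$. Since $b^4\leq C\sqrt{\log L}$, Lemma \ref{lem:balance} gives the balance property.
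\end{proof}

\begin{proposition}[Exact coupling]\label{prop:coupling}
There are constants $L_0,C_0,C_1$ with the following property. Let $L\geq L_0$ and $\lambda\geq C_0\sqrt{\log L}$. On a $4L\times L$ rectangle, there are Poisson processes $\Pi\subset\Pi'$ of intensities $\lambda$ and $\lambda+C_1/L$ such that, with probability at least $1-L^{-1/2}$, the set $\Pi'\setminus\Pi$ contains a path with steps at most one that comes within distance one of both short sides.
\end{proposition}

\begin{proof}
Use cells of side $1/3$ and put $\Lambda=\lambda/9$. With $\qn,c_2,C_2$ from Lemma \ref{app:quantile}, let $T=c_2\sqrt\Lambda$ and $\theta=73C_2/\sqrt\Lambda$. Group the cells into $b\times b$ squares, where now $b=\lceil(\log L)^{1/4}\rceil$. These squares will be the sites of Lemma \ref{lem:obstacle}, applied with $3L/b$ in place of $L$. When $C_0$ is large, $\theta b$ and $\theta^2\sqrt{\log L}$ are small.

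For a site $z$, let $\chi_l\in\RR^{Q_z}$ be the indicator of row $l$ of its horizontal arm plus the indicator of column $l$ of its vertical arm. Put
$$
\bar\chi=\frac1b\sum_{l=1}^b\chi_l,\qquad v_l=\theta\sum_{i\leq l}(\chi_i-\bar\chi),\qquad g(y)=\min_l\phi(y+v_l)\one\{y+v_l\geq-T\}.
$$
Note that $v_0=v_b=0$ and $b^{-1}\sum_{l=1}^bg(y-v_l)\leq\phi(y)$. We can therefore sample a standard Gaussian vector $Z_z\in\RR^{Q_z}$ as follows. With probability $\int g$, call $z$ \emph{regular}, draw $y$ with density proportional to $g$, draw $l$ uniformly, and set
$$
Z_z=y+v_{l-1},\qquad Z_z'=y+v_l.
$$
Otherwise draw $Z_z$ from the remaining density. Given regularity, $Z_z$ and $Z_z'$ have the same law, both are at least $-T$, and $Z_z'-Z_z=\theta(\chi_l-\bar\chi)$.

Most sites are regular. Indeed,
$$
\phi(y+v_l)/\phi(y)\geq1-\langle y,v_l\rangle-|v_l|^2/2.
$$
We have $\|v_l\|_\infty\leq2\theta$, and Doob's inequality for the row and column sums gives $\Exp\max_l\langle\zeta,v_l\rangle\leq C\theta b$. Hence $1-\int g\leq C\theta b+Cb^2e^{-c\Lambda}$.

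Sample the vectors $Z_z$ independently. Let $Z_*$ be an independent centered Gaussian field on the cells with covariance
$$
73^2I-\Up\Up^T-\sum_z\operatorname{diag}(\one_{Q_z}).
$$
This matrix is positive semidefinite and has range at most $3b$. Call $z$ good if $Z_*\geq-T$ on $Q_z$ and every $z'$ with $Q_{z'}\cap Q_z\neq\varnothing$ is regular. Goodness has dependence range at most ten and fails with small probability.

Condition on $Z_*$ and on the set of regular sites, and take $\xi$ from Lemma \ref{lem:obstacle}. We can write $\theta(\xi-\Exp\xi)=Y_0'-Y_0$, where $Y_0$ and $Y_0'$ are conditionally standard Gaussian. We do this conditionally independently of the pairs $(Z_z,Z_z')$. Call $z$ active if it is good and $\xi(z)\geq1$. Put
$$
Y=\frac1{73}\Bigl(\Up Y_0+\sum_zZ_z+Z_*\Bigr),\qquad
Y'=Y+\frac1{73}\Bigl(\theta\,\Up\xi+\sum_{z\text{ active}}(Z_z'-Z_z)\Bigr).
$$
The field $Y$ is standard Gaussian. Given also $\xi$ and $Y_0'$, replacing $Z_z$ by $Z_z'$ at the active sites does not change the joint law of these vectors. Thus $Y'$ has identity covariance and is Gaussian with mean $\theta\,\Up\Exp\xi/73\leq C\theta/L$. Moreover, $Y'\geq Y$ everywhere, and $Y'\geq Y+C_2/\sqrt\Lambda$ on a cross of every active site.

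On these crosses, $73Y\geq\Up Y_0-10T$. Each coordinate of $\Up Y_0$ has variance at most $C/b^2$. Hence $\Up Y_0\geq-T$ everywhere, except with probability $CL^2e^{-c\Lambda b^2}\leq1/L$. In that case $Y\geq-T$ on the crosses, and Lemma \ref{app:quantile}(i) gives $\qn(Y')\geq\qn(Y)+1$ there.

The counts $\qn(Y)$ are independent with law $\Poi(\Lambda)$. By Lemma \ref{app:quantile}(ii), the independent counts $\qn(Y')$ can be increased to independent $\Poi(\Lambda+C/L)$ counts. In each cell, let $\Pi$ and $\Pi'$ be the corresponding initial segments of one sequence of uniform points. Points in adjacent cells are within distance one. Restricting to the rectangle proves the proposition.
\end{proof}

\begin{theorem}[Hiding above the threshold]\label{thm:hide}
There are absolute constants $\beta_0$ and $C$ such that, if $\beta\leq\beta_0$ and $\mu_n\geq C\sqrt{\log\kappa_n}$, every sequence of position tests satisfies
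$$
\liminf_{n\to\infty}\Risk_n(\psi_n)\geq1-C\beta\geq\frac12.
$$
If also $k_n/\sqrt n\to\infty$, then $\liminf_n\Risk_n(\psi_n)\geq1$. In particular, these bounds hold for graph tests.
\end{theorem}

\begin{proof}
If $kp_n$ exceeds a large constant $K$, then uniform bots have a component of size $k/2$ with high probability \cite[Chap.~10]{penrose}, and the claim follows. Assume $kp_n\leq K$, and put $\lambda=\lambda_n/16$. We first construct processes $\Pi\subset\Pi'$ on the torus.

If $N\leq S/4$, use Proposition \ref{prop:coupling} on one rectangle with $L=N$. Outside it, let $\Pi=\Pi'$ have intensity $\lambda$. The path has at least $N$ points. The relative entropy of $\Pi'$ with respect to $\Pi$ is at most $4C_1^2/\lambda$, which tends to zero.

If $N>S/4$, tile the torus by $m^2$ squares of side $L=S/m$, where $m=\lceil20N/S\rceil$. Then $L\geq S^2/(24N)\geq L_0$ when $\beta_0$ is small. Center one horizontal and one vertical $4L\times L$ rectangle at each tile, and superpose independent copies of the coupling. Almost every point is covered eight times. Thus $\Pi$ and $\Pi'$ are homogeneous Poisson processes, and $\Pi$ has intensity $\lambda_n/2$.

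Call a tile open if both of its paths exist. The paths of adjacent open tiles intersect as polygonal curves, so their points lie in one component. Tiles are closed independently with probability at most $2L^{-1/2}$. Since $mL\to\infty$ and $L_0$ is large, an open cluster contains half of the tiles with high probability. It gives a connected subset of $\Pi'\setminus\Pi$ with at least $m^2L/4\geq N$ points.

In both cases, $L\leq\min\{N,n/N\}\leq\kappa_n/\beta$, so the proposition applies for large $n$. Also $\Exp|\Pi'\setminus\Pi|\leq CN$. Hence $|\Pi'\setminus\Pi|\leq k$ except with probability $C\beta+o(1)$. If $k\gg\sqrt n$, this probability is $o(1)$, because $|\Pi|$ and $|\Pi'|$ are Poisson variables with variance at most $n$.

Now use one independent sequence of uniform points to complete $\Pi$ to $n-k$ points and $\Pi'$ to $n$ points. If either process is already too large, which has vanishing probability, trim it at random. The first completed set is exactly a uniform sample. The second is within $o(1)$ of one in total variation. Outside the exceptional events above, the first is contained in the second, and their difference has a component of size $N$.

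The adversary regards the genuine vertices as the first set and draws the difference from its conditional law. On the exceptional events, all bots are put at one point. If $B$ is uniform and its labels are assigned at random, the labeled configuration is exchangeable. Its law is therefore within $C\beta+o(1)$ of $P_0$ in total variation, and within $o(1)$ when $k\gg\sqrt n$. This bounds the risk.
\end{proof}

\paragraph{A scan over tubes.}
Let $J$ be a large integer with $2^J\leq S/100$ and $N\geq2^J\log S$. For $R=2^j$ with $J/2<j\leq J$, put
$$
w=600R/\sqrt J,\qquad M=\lfloor N/R\rfloor.
$$
A planar polygon $\gamma=(y_0,\ldots,y_M)$ is \emph{admissible} at scale $R$ if
$$
|y_i-y_{i-1}|\leq3R\quad\text{for all }i,\qquad\sum_{i=1}^{M-1}|y_{i+1}-2y_i+y_{i-1}|\leq Mw.
$$
Project $\gamma$ to the torus. Let $W_\gamma$ be the function $\min\{1,(4-\operatorname{dist}(\cdot,\gamma)/w)_+\}$, convolved with a fixed radial mollifier scaled to radius $w$. It takes values in $[0,1]$, equals one within distance $2w$ of $\gamma$, and vanishes beyond distance $5w$. Its first two derivatives are $O(w^{-1})$ and $O(w^{-2})$. Moving each vertex by at most $t$ changes it by at most $t/w$.

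\begin{lemma}[A straight scale]\label{lem:straight}
For every connected geometric graph on $N$ points, there is an admissible polygon through some of the points that passes within distance $w$ of at least $0.9MR$ of them. Given two placements with the same graph, one can use the same scale and the same sequence of labels for both.
\end{lemma}

\begin{proof}
Lift a spanning tree to the plane in each placement. The cube of a tree with at least three vertices has a Hamilton cycle \cite{sekanina}. Listing both positions of each vertex along this cycle gives $z_t\in\RR^4$, $t\in\ZZ/N\ZZ$. Its steps are at most three in each placement, and so at most five in $\RR^4$.

Let $E_l$ be the average of $4^{-l}|z_{t+2^l}-z_t|^2$ over $t$. The parallelogram law gives
$$
\frac1N\sum_t|z_{t+2^{l+1}}-2z_{t+2^l}+z_t|^2=4^{l+1}e_l^2,\qquad e_l^2:=E_l-E_{l+1}.
$$
Since $\sum_le_l^2\leq25$, averaging over $j\in(J/2,J]$ gives a scale $R=2^j$ with
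$$
\sum_{l\leq j}2^le_l\leq30R/\sqrt J=w/20.
$$
Take the polygon through $z_{t_0+iR}$, $0\leq i\leq M$, with $t_0$ uniform. Its mean second difference has expectation at most $2Re_j$. The interpolations of meshes $2^l$ and $2^{l+1}$ differ on each block by at most half a second difference. So the mean distance from the $MR$ points $z_{t_0},z_{t_0+1},\ldots$ to the polygon has expectation at most $\sum_{l<j}2^le_l$. For some $t_0$, both means are at most $w/10$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[Uniform bound on tubes]\label{lem:scan}
Let $\nu$ be a random finite signed measure on the torus. Suppose that, at every scale above, each function $F$ with $|F|\leq1$ that is supported in $m$ discs of radius $w$ satisfies
$$
\Prob\{|\nu(F)|>t\}\leq C\exp\Bigl(-c\min\Bigl\{\frac{t^2}{\lambda mw^2},\frac tA\Bigr\}\Bigr)\qquad\text{for all }t>0.
$$
Then, with probability at least $1-S^{-4}$, every admissible polygon satisfies
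$$
|\nu(W_\gamma)|\leq CN\bigl(\lambda^{1/2}J^{-1/4}+A2^{-J/2}\bigr).
$$
\end{lemma}

\begin{proof}
Fix $R$ and take $y_0\in[0,S)^2$. Round the vertices of $\gamma$ to $2^{-i}w\ZZ^2$ to get $\gamma_i$. The polygon $\gamma_0$ is determined by its first two vertices and its second differences. After division by $w$, these differences are integer vectors of total length at most $CM$. Since $M\geq\log S-1$, there are at most $e^{CM}$ choices of $\gamma_0$, and at most $e^{C(i+1)M}$ pairs $(\gamma_i,\gamma_{i+1})$.

The function $W_{\gamma_{i+1}}-W_{\gamma_i}$ is bounded by $C2^{-i}$ and supported in $CMR/w$ discs of radius $w$. By a union bound, its integral is at most
$$
C2^{-i}(i+1)M\bigl(\sqrt{\lambda Rw}+A\bigr)
$$
in absolute value for every $\gamma$, except with probability $e^{-10(i+1)M}$. The same bound with $i=0$ holds for $W_{\gamma_0}$. Sum over $i$ and take a union bound over $R$.
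\end{proof}

\begin{theorem}[Detection below the threshold]\label{thm:position}
There is an absolute constant $c$ such that, if $\beta\in(0,1]$, $k_n\geq(\log n)^2$, and $\mu_n\leq c\sqrt{\log\kappa_n}$, there is an asymptotically powerful position test.
\end{theorem}

\begin{proof}
Take $J=\lfloor\frac14\log_2\kappa_n\rfloor$. Reject when some admissible polygon has
$$
\sum_{i=1}^nW_\gamma(X_i)-\lambda_n\int W_\gamma\geq N/2.
$$
By Bernstein's inequality, a centered empirical measure satisfies Lemma \ref{lem:scan} with $\lambda=\lambda_n$ and $A=1$. For small $c$, the resulting bound is at most $N/8$. This controls the type-I error.

Under the alternative, apply the lemma to the genuine vertices. With high probability, their contribution minus $\lambda_n\int W_\gamma$ is at least
$$
-N/8-C(k/n)\lambda_nNw=-N/8-o(N)
$$
for all $\gamma$ at once. Here we used $\lambda_nw\leq R\leq(n/k)^{1/4}$. Wherever the bots are placed, Lemma \ref{lem:straight} gives a polygon to which they add at least $(0.9-o(1))N$.
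\end{proof}

The two arguments also give a statement with no testing problem in it.

\begin{corollary}[Percolating differences]\label{cor:poisson}
Let $\varepsilon(\lambda)$ be the infimum of the numbers $\varepsilon$ for which there are Poisson processes $\Pi\subset\Pi'$ on $\RR^2$, of intensities $\lambda$ and $\lambda+\varepsilon$, such that the geometric graph of radius one on $\Pi'\setminus\Pi$ has an infinite component with positive probability. For large $\lambda$,
$$
e^{-C\lambda^2}\leq\varepsilon(\lambda)\leq e^{-c\lambda^2}.
$$
\end{corollary}

\begin{proof}
For the upper bound, tile the plane as in Theorem \ref{thm:hide}, using intensity $\lambda/8$ in each rectangle and $\log L=(\lambda/(8C_0))^2$. For the lower bound, take $J=\lceil C\lambda^2\rceil$ and let $N\to\infty$. With probability bounded away from zero, $\Pi'\setminus\Pi$ has $N$ connected points in $[-2N,2N]^2$. Regard $[-10N,10N]^2$ as a torus, and apply Lemma \ref{lem:scan} to both centered processes. Lemma \ref{lem:straight} then gives $(0.9-o(1))N\leq N/4+C\varepsilon Nw$. Hence $\varepsilon\geq c2^{-J}$.
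\end{proof}

\paragraph{Removing the positions.}
A graph test cannot measure the area of a tube. We replace point counts by degree scores, and show that all plausible placements of the graph give nearly the same scan.

Assume $n^{1/2+\delta}\leq k\leq n^{1-\delta}$ for a fixed $\delta>0$, and $\log\log n\ll\mu_n\leq c\sqrt{\log\kappa_n}$. Keep $J$ as in Theorem \ref{thm:position}. Cells now have side between $1/4$ and $1/3$, and dyadic squares have sides $S2^{-i}$. Choose a dyadic length $\ell_0\asymp n^{\delta/32}$, and put
$$
h=\log n,\qquad\eta=\beta/2000,\qquad\bar\mu=np_n/2.
$$
Every tube has $w\geq n^{\delta/8-o(1)}$ and $R\leq w\sqrt h$.

The test colors each label red or blue by a fair coin. It makes each red label a \emph{hub} with probability $\ell_0^{-2}$. For a graph $G$, let $\cC$ be the largest component of its red subgraph, and let $d$ be the distance in that subgraph. Let $o(v)$ be the hub nearest to $v\in\cC$, with ties broken by label. If $v$ has $D_v$ blue neighbors, its score is
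$$
s_v=\max\{D_v/\bar\mu,1-\eta\}-\Exp\max\{\Poi(\bar\mu)/\bar\mu,1-\eta\}.
$$
The score increases with $D_v$, and $s_v\geq-2\eta$ for large $n$. For a function $F$ of the labels, set
$$
\nu_G(F)=\sum_{v\in\cC}s_vF(o(v)).
$$
A placement $x$ of the labels, with geometric graph $G$, is \emph{typical} if the following hold.
\begin{enumerate}
\item[(T1)] All degrees are less than $h$, and the red points satisfy the conclusions of Lemma \ref{app:distance}. The size of $\cC$ is within $n^{1/2+\delta/2}$ of its mean in the Poisson model of intensity $\lambda_n$.
\item[(T2)] We have $d(v,o(v))\leq h^3\ell_0$ on $\cC$. Each dyadic square of side $\ell_0$ has at most $h^2$ hubs.
\item[(T3)] Each hub $u$ has $|\nu_G(\one_{\{u\}})|\leq h^5\ell_0$. For every dyadic square $Q$ of side $\ell\geq\ell_0$ and every affine function $a$ on $Q$, we have $|\nu_G((a\one_Q)\circ x)|\leq h^5\ell\sup_Q|a|$.
\item[(T4)] Every admissible polygon has $|\nu_G(W_\gamma\circ x)|\leq N/2000$.
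\end{enumerate}

\begin{lemma}\label{lem:typical}
If $c$ is small, the null placement is typical with probability tending to one.
\end{lemma}

\begin{proof}
It suffices to prove that the failure probability in the Poisson model is $o(n^{-1/2})$. Poisson tails bound the degrees, the cell counts, and the numbers of hubs. By Lemma \ref{app:distance}(a), each vertex of $\cC$ has at least $ch^2\ell_0^2$ vertices within graph distance $Ch^2\ell_0$. This gives (T2). On the same event, membership in $\cC$ is decided within distance $Ch$. Split the cells into $O(h^2)$ independent classes and truncate their counts at $h$. Hoeffding's inequality then gives (T1). It also shows that the squared red cell counts sum to at most $C\lambda_n^2\ell_0^2$ in each dyadic square of side $\ell_0$.

Condition on the red points and the hubs. The scores are centered, have subexponential norm $O(\lambda_n^{-1/2})$, and have dependence range two. Group them by cells, and apply Bernstein's inequality in a bounded number of independent classes. For weights $|F_v|\leq1$ supported in a union $U$ of dyadic squares of side $\ell_0$, we get
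$$
\Prob\Bigl\{\Bigl|\sum_vF_vs_v\Bigr|>t\Bigr\}\leq C\exp\Bigl(-c\min\Bigl\{\frac{t^2}{\lambda_n|U|},\frac th\Bigr\}\Bigr).
$$
Together with (T2), this gives (T3), since three affine functions per square suffice. It also gives (T4), by Lemma \ref{lem:scan} with $A=h$.
\end{proof}

\begin{theorem}[Detection from the graph alone]\label{thm:graph}
There is an absolute constant $c$ with the following property. Fix $\beta\in(0,1]$ and $\delta>0$. Suppose $n^{1/2+\delta}\leq k_n\leq n^{1-\delta}$, $\mu_n/\log\log n\to\infty$, and $\mu_n\leq c\sqrt{\log\kappa_n}$. Then the graph test that accepts exactly when $G_n$ has a typical placement is asymptotically powerful.
\end{theorem}

\begin{proof}
Lemma \ref{lem:typical} controls the type-I error. Under the alternative, let $x$ be the true placement and $G$ its graph. Move each bot to a fresh uniform position, called its \emph{ghost}. This gives a null placement $x^0$ with graph $G_0$, which is typical with high probability. Let $G_*$ be the graph of the genuine vertices. Write $\cC,\cC_0,\cC_*$ for the three largest red components. The $2k$ positions of bots and ghosts are called \emph{defects}.

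Suppose $G$ has a typical placement $\hat x$. We derive a contradiction on an event of high probability that does not depend on $\hat x$. We may assume that Lemma \ref{app:distance}(a) holds for the genuine red points. Since all degrees are less than $h$, the main components of that lemma are the largest components. Thus $\cC_*\subset\cC\cap\cC_0$. On the largest component of $G$,
\begin{equation}\label{eq:bilip}
|x_u-x_v|+h^2\asymp|\hat x_u-\hat x_v|+h^2.
\end{equation}
Fix $N$ connected bots without looking at the colors. They lie in that component. Let $\gamma$ and $\hat\gamma$ be the polygons that Lemma \ref{lem:straight} gives for $x$ and $\hat x$. Write $W=W_\gamma$ and $\widehat W=W_{\hat\gamma}$.

\emph{Step 1: the bots raise the score.} We claim that
\begin{equation}\label{eq:gain}
\nu_G(W\circ x)-\nu_{G_0}(W\circ x^0)\geq N/500.
\end{equation}
The two sums have identical terms, except at the $k\ell_0^2n^{o(1)}$ vertices within distance $Ch^3\ell_0$ of a defect. At these vertices, evaluate $W$ at the vertex instead of its hub. The total error is $k\ell_0^3n^{o(1)}/w=o(k)$.

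With high probability, every square of side $R$ has at most $h$ ghosts. So only $O(hk/R)$ ghosts lie within distance $Ch$ of the support of $W$, and deleting each changes the second sum by $n^{o(1)}$. The left side of \eqref{eq:gain} is therefore at least
\begin{equation}\label{eq:gain2}
\sum_{v\in\cC_*}W(x_v)\bigl(s_v(G)-s_v(G_*)\bigr)-2\eta|\cC\setminus\cC_*|-o(k).
\end{equation}

A genuine vertex of $\cC_0\setminus\cC_*$ lies in a small red component adjacent to a ghost. Each ghost accounts for at most $Ch^3$ such vertices, and only if some cell within distance $Ch$ has no genuine red point. This event has probability smaller than every power of $1/h$, because $\mu_n\gg\log\log n$. Hence $|\cC_0\setminus\cC_*|\leq k+o(k)$ with high probability. By (T1), $|\cC|\leq|\cC_0|+o(k)$. It follows that $|\cC\setminus\cC_*|\leq2k$.

Call a cell \emph{clean} if it has at least $\lambda_n/50$ genuine red vertices that, in $G_*$, have at least $(1-\eta)\bar\mu$ blue neighbors and lie in a red component of diameter greater than $Ch$. These vertices belong to $\cC_*$. Cleanliness has dependence range $O(h)$ in the Poisson model, and it fails with probability smaller than every power of $1/h$.

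Any $N$ connected points are covered by a connected family of $CN/h^{10}$ grid squares of side about $h^{10}$. There are at most $n\exp(CN/h^{10})$ such families, each with at most $CNh^{10}$ cells. A binomial tail bound in $O(h^2)$ independent classes shows that a given family has more than $N/h^2$ unclean cells with probability at most $Ch^2\exp(-cN/h^4)$. So, with high probability, no family does. A cell holds at most $h$ bots, and hence all but $o(N)$ of the chosen bots lie in clean cells.

Also, $(1/2-o(1))N$ of the chosen bots are blue. At least $N/3$ of them are therefore blue, in clean cells, and within distance $w$ of $\gamma$. Each adds at least $\lambda_n/(50\bar\mu)\geq1/80$ to the sum in \eqref{eq:gain2}, whose terms are nonnegative. As $N/240-4\eta k-o(k)\geq N/500$, this proves \eqref{eq:gain}.

\emph{Step 2: the two placements are locally congruent.} Consider a dyadic square $Q$ of side $\ell\in[\ell_0,2R]$ in the placement $\hat x$. Call it \emph{heavy} if some $v\in\cC$ with $\hat x_v\in Q$ has more than $\ell^{3/2}$ defects within distance $h\ell$ of $x_v$. Otherwise call it \emph{light}. By \eqref{eq:bilip}, at most $Ch^2k\ell^{-3/2}$ squares of side $\ell$ are heavy.

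Let $Q$ be light, and let $u,v\in\cC$ be within distance $O(\ell)$ of it. Translate the segment $[x_u,x_v]$ by a uniform vector in a disc of radius $\ell^{7/8}$. Cut it into steps of length $\ell^{1/8}$, and replace each division point by a vertex of $\cC$ within distance $Ch$. A step is \emph{spoiled} if a defect lies within distance $h\ell^{1/8}$ of the true position of its first vertex. The expected spoiled length is at most
$$
\ell^{3/2}\cdot Ch\ell^{-3/4}\cdot Ch\ell^{1/8}=Ch^2\ell^{7/8}.
$$
Fix a translation that achieves this bound. The ends of an unspoiled step have the same red graph distance in $G$ and $G_0$. Apply Lemma \ref{app:distance}(b) to $\hat x$ and $x^0$. It shows that the lengths of this step in $\hat x$ and $x$ differ by $O(\ell^{1/12})$. Use \eqref{eq:bilip} for the spoiled steps and for the two ends of the route. We get
$$
|\hat x_u-\hat x_v|\leq|x_u-x_v|+O(\ell^{23/24}).
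$$
A route chosen in $\hat x$ gives the reverse inequality, because the steps spoiled by one defect lie in a disc of radius $Ch\ell^{1/8}$ in that placement too. Distances to three vertices near the corners of $Q$ determine a position with a Lipschitz error. Hence $x$ and $\hat x$ agree, up to a rigid motion and an error $\ell^{24/25}$, within distance $O(\ell)$ of $Q$. By \eqref{eq:bilip} and the density of $\cC$, this extends to the largest component of $G$.

\emph{Step 3: the two placements give the same score.} Put $F=\widehat W\circ\hat x-W\circ x$ on $\cC$. For $\ell\leq w$, it is nonzero in at most $Ckw/\ell^2$ dyadic squares of side $\ell$. On each of them, Step 2, \eqref{eq:bilip}, and Taylor's formula give an affine function $a_Q$ with $|F-a_Q\circ\hat x|\leq e_Q$, where
$$
e_Q=\begin{cases}C(\ell^{24/25}/w+\ell^2/w^2),&Q\text{ light},\\ C\ell/w,&Q\text{ heavy}.\end{cases}
$$
On the other squares, take $a_Q=e_Q=0$. In a light square of side between $R$ and $2R$, the rigid motion also matches the nearby segments of $\gamma$ and $\hat\gamma$. So $|F|\leq CR^{24/25}/w$ there. Everywhere else, $|F|\leq1$.

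Choose a dyadic length $\ell_1\asymp R^{49/50}$, and telescope the approximations from side $\ell_1$ down to side $\ell_0$. If $Q'$ is a child of $Q$, the density of $\cC$ gives $\sup_{Q'}|a_{Q'}-a_Q|\leq C(e_Q+e_{Q'})$. Apply (T3) to each affine term, and apply (T2) and (T3) to the remainder at the hubs. We obtain
$$
\begin{aligned}
|\nu_G(F)|&\leq n^{o(1)}\Bigl(\sum_{\operatorname{side}Q=\ell_1}\ell_1\sup_Q|F|+\sum_{\ell_0\leq\ell\leq\ell_1}\ \sum_{\operatorname{side}Q=\ell}\ell\,e_Q\Bigr)\\
&\leq kn^{o(1)}\Bigl(\frac{R^{24/25}+R^{1/2}}{\ell_1}+\ell_0^{-1/25}+\frac{\ell_1}w\Bigr)=o(k).
\end{aligned}
$$
By (T4) for $\hat x$ and $x^0$, the left side of \eqref{eq:gain} is then at most $N/1000+o(k)$. This is the desired contradiction.
\end{proof}

Finally, Theorem \ref{thm:hide} fails without knowledge of the network. Call a strategy \emph{blind} if it places the bots independently of the genuine vertices.

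\begin{proposition}[Blind botnets]\label{prop:blind}
If $\sqrt{n\mu_n}\ll k_n\ll n/\mu_n$, then the edge count gives an asymptotically powerful test against blind $\beta$-cohesive strategies.
\end{proposition}

\begin{proof}
On the torus, edges between uniform points are pairwise independent. So the null edge count has mean $p_n\binom n2$ and variance at most $n\mu_n=o(k^2)$. Under the alternative, condition on the bots, and let $e_B\geq\beta k-1$ be the number of edges among them. The mean increases by $e_B-p_n\binom k2=(1-o(1))e_B$. Counting by cells shows that at most $C(k+e_B)$ ordered pairs of bots are within distance two. The number of edges between bots and genuine vertices therefore has variance at most $C\mu_n(k+e_B)=o(e_B^2)$. Reject when the count exceeds $p_n\binom n2+\beta k/2$, and apply Chebyshev's inequality.
\end{proof}

\section{Discussion}
Knowledge of the geometry reverses the role of the degree. A high degree exposes bots that attach at random, but it protects an informed botnet. For $k_n=n^a$ with $1/2<a<1$ and small $\beta$, the informed botnet becomes undetectable at degrees of order $\sqrt{\log n}$, whether or not the defender sees the positions. A blind botnet of the same size remains detectable up to polynomially large degrees.

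Several cases remain open. Our strategy spends most of its bots outside the connected part, and we do not know what happens when $\beta$ is close to one. For $k_n=O(\sqrt n)$, our lower bound on the risk is $1-C\beta$ rather than one. The converse for graph tests is proved only in the range of Theorem \ref{thm:graph}, where the lower bound on $k_n$ limits how many stray genuine vertices the bots can attach to the main component. Both scans are exhaustive searches, and we make no claim about their running time. We have not determined whether $\lambda^{-2}\log\varepsilon(\lambda)$ converges.

\section*{Data availability}
This work is theoretical and uses no data.

\appendix
\section{Auxiliary bounds and geometric facts}

\begin{lemma}[Poisson quantiles]\label{app:quantile}
Let $\Lambda$ be large, let $F$ be the distribution function of $\Poi(\Lambda)$, and put $\qn(y)=\min\{j:F(j)\geq\Phi(y)\}$.

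\emph{(i)} There are constants $c_2,C_2$ such that $\qn(y+C_2/\sqrt\Lambda)\geq\qn(y)+1$ for all $y\geq-c_2\sqrt\Lambda$.

\emph{(ii)} If $0\leq t\leq1$ and $\zeta$ is standard Gaussian, then $\qn(\zeta+t)$ is stochastically dominated by $\Poi(\Lambda+Ct\sqrt\Lambda)$.
\end{lemma}

\begin{proof}
Let $z_j=\Phi^{-1}(F(j))$ and
$$
s(x)=\operatorname{sgn}(x-\Lambda)\sqrt{2\bigl(x\log(x/\Lambda)-x+\Lambda\bigr)}.
$$
The Poisson limit of the inequalities of Zubkov and Serov \cite{zs} is $s(j)\leq z_j\leq s(j+1)$. We have $\qn(y)=j$ exactly when $z_{j-1}<y\leq z_j$. Also $s(\Lambda/2+2)\leq-c_2\sqrt\Lambda$, and $s'\leq C/\sqrt\Lambda$ on $[\Lambda/2,\infty)$. This proves (i).

Let $\pi_j=F(j)-F(j-1)$, so that $-\partial_\Lambda z_j=\pi_j/\phi(z_j)$. For (ii), it suffices to bound this ratio below by $c/\sqrt\Lambda$. If $|j-\Lambda|\leq2\sqrt\Lambda$, use Stirling's formula. Otherwise $1+|z_j|\leq C|j-\Lambda|/\sqrt\Lambda$, and comparison with a geometric series gives $\min\{F(j),1-F(j)\}\leq\pi_j\Lambda/|j-\Lambda|$. Now use $\phi(z)\leq(1+|z|)\Phi(-|z|)$.
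\end{proof}

\begin{lemma}[Disjoint crossings]\label{app:peierls}
Suppose each site of $\ZZ^2$ is bad with probability at most $\epsilon$, and sets of sites at sup-distance greater than ten are independent. If $\epsilon$ is below an absolute constant, a $3b\times b$ rectangle has $\lceil b/2\rceil$ disjoint lengthwise crossings by good sites, except with probability $\epsilon^{cb}$.
\end{lemma}

\begin{proof}
Otherwise Menger's theorem and planar duality give a self-avoiding path between the long sides, with diagonal steps allowed, that has fewer than $b/2$ good sites. Its first $b$ sites include at least $b/242$ bad sites that are congruent modulo eleven. The probability of such a path is at most $3b\,16^b\epsilon^{b/242}$.
\end{proof}

\begin{lemma}[Graph distances]\label{app:distance}
Let $h=\log n$. Consider a Poisson process of intensity between $C$ and $h$ on a torus of side $S\in[n^{2/5},n^{1/2}]$. With probability $1-o(1/n)$, the following hold.

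\emph{(a)} The geometric graph of the process, and of every finite superset, has exactly one component of Euclidean diameter greater than $Ch$. This main component comes within distance $Ch$ of every point. Its graph distance satisfies $|u-v|\leq d(u,v)\leq C(|u-v|+h^2)$.

\emph{(b)} In the main component of the process itself, $|d(u,v)-g(t)|\leq t^{2/3}$ whenever $t=|u-v|\in[h^{20},n^{1/3}]$. Here $g$ is deterministic, and $g(t')-g(t)\geq t'-t-C(t')^{2/3}$ for $t\leq t'$ in this range.
\end{lemma}

\begin{proof}
Call a cell good if it is occupied, and let $b=\lceil h\rceil$. By Lemma \ref{app:peierls}, every $3b\times b$ or $b\times3b$ rectangle of cells has $\lceil b/2\rceil$ disjoint good crossings. The shortest uses at most $6b$ cells. These short crossings form a connected grid of mesh $O(h)$, along which graph distance is at most $C(|u-v|+h)$. Any component of diameter greater than $Ch$ crosses this grid and so is joined to it. Each of its vertices reaches the grid within $Ch^2$ steps, because a shortest path has at most two vertices in a cell. This proves (a).

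For arbitrary points $y,z$, let $d^*(y,z)$ be the least cost of a route between them. A graph edge costs one, and a jump of any length $t$ costs $K(t+h^2)$, where $K$ is a large constant. On the event in (a), every excursion from the main component can be replaced by a cheaper graph path. So $d^*=d$ on that component.

Let $t=|y-z|\geq h^{20}/2$. An optimal route uses $O(t)$ graph vertices, at most two in each cell. Changing one cell raises its cost by $O(h^2)$, since lost edges can be replaced by jumps. Let $g(t)$ be the median of $d^*(y,z)$. It depends only on $t$, by isotropy and because $t\ll S$. Talagrand's convex distance inequality \cite{talagrand} gives
$$
\Prob\{|d^*(y,z)-g(t)|>t^{2/3}/2\}\leq4\exp(-ct^{1/3}/h^4).
$$
Take a union bound over cell centers. Moving an endpoint by $O(h)$ changes $d^*$ and $g$ by $O(h^2)$, which proves the first assertion of (b).

For the second, take one configuration with these properties, and two vertices of its main component at distance $t'+O(h)$. A shortest path between them passes through a vertex at distance $t+O(h)$ from the first, and then takes at least $t'-t-O(h)$ more steps.
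\end{proof}

\end{document}
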